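# Convergence of Integrated Optimization and Physical Dynamics for Buildings: A Short Proof under a Corrected Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the theorem of Hatanaka, Zhang, Shi, Zhu and Li that a primal-dual algorithm, interconnected with a PI-controlled building, drives the room temperatures to their optimal values under constant disturbances. The theorem is false as stated, and we give two counterexamples. We prove its conclusion, for the same algorithm and the same class of convex problems, under a positive-real condition on the controlled building. The proof consists of one convexity inequality and Parseval's identity. The condition follows from the matrix inequality on which the original proof relies, and every building in the model class meets it with explicit small gains. It is also necessary if convergence is to hold, as originally claimed, for all PI gains, algorithm gains, costs and constraints.

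## I. Introduction

Heating, ventilation and air-conditioning (HVAC) accounts for much of the energy used in buildings, and its best operating point depends on heat gains that are rarely measured. One way to find that point is to run an optimization algorithm as a dynamical system in feedback with the building. Convergence of the combined system then has to be proved.

Such loops are often analyzed by separating time scales [2]. Bianchi and Dörfler [3] avoid the separation through a dominance condition, and Yousefi and Simpson-Porco [4] do so by adding a model-based estimator. Another route uses the passivity of primal-dual dynamics [5], [6] and of thermal networks [7].

Hatanaka et al. [1] take the passivity route, with a PI controller that also estimates the heat gain. Their Theorem 1 asserts convergence of the room temperatures to the optimum. Its proof, the only one we know of, uses nine lemmas, four storage functions, a Riccati inequality and Barbalat's lemma. The Riccati inequality need not be solvable, and **the theorem does not hold under its stated hypotheses**.

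We therefore give a short proof of a corrected theorem. The hypotheses of [1] on the physical side restrict only the building matrix $A$ and a feedforward gain $\kappa$. Our theorem yields the conclusion of [1] for every pair $(A,\kappa)$ for which that conclusion is true. The simplification comes from solving the algebraic loop first, which removes the disturbance estimate from the analysis.

Section II fixes the setting. Sections III and IV treat the two subsystems, and Section V proves convergence and states the converse. Section VI gives the counterexamples. The appendices prove the small-gain rule and the converse; the convergence proof uses neither. Statements about [1] refer to its arXiv version of January 2017.

## II. Problem Settings

### A. Preliminary

We write $X^{\mathsf H}$ for the conjugate transpose, $\operatorname{He}X:=(X+X^{\mathsf H})/2$ and $\|v\|_M^2:=v^{\mathsf H}Mv$. A star marks an equilibrium value, and a tilde marks the deviation from it.

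### B. System Description

The building of [1] has $n_1$ actuated and $n_2$ unactuated zones. Its scaled temperatures $x=(x_1,x_2)$ obey

$$\dot x=-Ax+Bu+Bd_{\rm q}+d_{\rm a},\qquad A=\begin{bmatrix}A_1&A_2^\top\\A_2&A_3\end{bmatrix}\succ0,\quad B=\begin{bmatrix}I_{n_1}\\0\end{bmatrix}.\tag{1}$$

The heat gain $d_{\rm q}$ and the ambient term $d_{\rm a}$ are constant, and only $x_1$ and $d_{\rm a}$ are measured. Define

$$G(s):=B^\top(sI+A)^{-1}B,\qquad M:=G(0)\succ0,\qquad F:=[-I\ \ A_2^\top A_3^{-1}].$$

Since $A$ is symmetric positive definite, $\operatorname{He}G(j\omega)\succ0$ for all real $\omega$. Block inversion gives

$$G(s)^{-1}=sI+A_1-A_2^\top(sI+A_3)^{-1}A_2,\qquad MF=-B^\top A^{-1}.\tag{2}$$

### C. Optimization Problem

A constant input $z$ produces the room temperatures $M(z+d_{\rm q})+B^\top A^{-1}d_{\rm a}$. Given preferred temperatures $h$, the problem is

$$\min_z\ \tfrac12\|M(z+d_{\rm q})+B^\top A^{-1}d_{\rm a}-h\|^2+f(z)\quad\text{subject to}\quad g(z)\le0.\tag{3}$$

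The factor $\frac12$ is missing from the cost printed in [1], but the optimality conditions and the algorithm there are those of (3).

**Assumption 1.** The function $f$ and the components of $g$ are convex with locally Lipschitz gradients, and $g(z)<0$ for some $z$.

Let $z^*$ be the unique minimizer and put $x^*:=A^{-1}(Bz^*+Bd_{\rm q}+d_{\rm a})$. The optimal room temperature, called $z_{x1}^*$ in [1], is $x_1^*$. By the KKT conditions there is $\lambda^*\ge0$ with

$$M(x_1^*-h)+\nabla f(z^*)+\nabla g(z^*)\lambda^*=0,\qquad g(z^*)\le0,\qquad g(z^*)^\top\lambda^*=0.\tag{4}$$

## III. Optimization Dynamics

### A. Primal-Dual Algorithm

Given an estimate $\hat d_{\rm q}$ and a gain $\alpha>0$, the algorithm of [1] is

$$\begin{aligned}\dot{\hat z}&=-\alpha\{M(y_{\rm o}-h)+\nabla f(\hat z)+\nabla g(\hat z)\hat\lambda\},\qquad \dot{\hat\lambda}=[g(\hat z)]^+_{\hat\lambda},\\ y_{\rm o}&=M(\hat z+\hat d_{\rm q})+B^\top A^{-1}d_{\rm a}.\end{aligned}\tag{5}$$

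The $l$-th entry of $[g]^+_{\hat\lambda}$ is $0$ if $\hat\lambda_l=0$ and $g_l<0$, and is $g_l$ otherwise. As usual for projected dynamics [8], solutions are locally absolutely continuous, keep $\hat\lambda\ge0$, and satisfy the equations almost everywhere.

### B. Passivity Analysis

The following is the classical saddle-point estimate [9], [8]. Versions of it appear in [1] and [6].

**Lemma 1.** Under Assumption 1, the function $V:=\frac1{2\alpha}\|\hat z-z^*\|^2+\frac12\|\hat\lambda-\lambda^*\|^2$ satisfies, almost everywhere along (5),

$$\dot V\le-(y_{\rm o}-x_1^*)^\top M(\hat z-z^*).$$

*Proof.* Let $\ell(z,\lambda):=z^\top M(x_1^*-h)+f(z)+\lambda^\top g(z)$. By (4) and convexity,

$$\ell(z^*,\hat\lambda)\le\ell(z^*,\lambda^*)\le\ell(\hat z,\lambda^*).$$

Dropping the projection cannot decrease $\dot V$, because a projected entry has $(\hat\lambda_l-\lambda_l^*)g_l=-\lambda_l^*g_l\ge0$. Convexity of $\ell(\cdot,\hat\lambda)$ then gives

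$$\begin{aligned}\dot V+(y_{\rm o}-x_1^*)^\top M(\hat z-z^*)&\le(z^*-\hat z)^\top\nabla_z\ell(\hat z,\hat\lambda)+(\hat\lambda-\lambda^*)^\top g(\hat z)\\&\le\ell(z^*,\hat\lambda)-\ell(\hat z,\lambda^*)\le0.\qquad\blacksquare\end{aligned}$$

## IV. Physical Dynamics

### A. Local Controller

For a reference $r$ and gains $k_{\rm P},k_{\rm I},\kappa>0$, the controller of [1] is

$$e=r-x_1,\qquad\dot\xi=k_{\rm I}e,\qquad u=k_{\rm P}e+\xi+\kappa r+Fd_{\rm a}.\tag{6}$$

We analyze it through the output

$$\eta:=u+\kappa e.$$

The linear system (1), (6) has the equilibrium $x^*$, $r^*=x_1^*$, $u^*=\eta^*=z^*$, $\xi^*=z^*-\kappa x_1^*-Fd_{\rm a}$.

**Lemma 2.** The state matrix of (1), (6) is Hurwitz.

*Proof.* An eigenvalue $s$ with eigenvector $(x,\xi)$ satisfies $sx=-(A+k_{\rm P}BB^\top)x+B\xi$ and $s\xi=-k_{\rm I}B^\top x$. The first equation forces $x\ne0$. Together they give

$$(\operatorname{Re}s)(\|x\|^2+\|\xi\|^2/k_{\rm I})=-x^{\mathsf H}(A+k_{\rm P}BB^\top)x<0.\qquad\blacksquare$$

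### B. Passivity Analysis

With $c:=k_{\rm P}+k_{\rm I}/s$, the transfer matrix from $\tilde r$ to $\tilde\eta$ is

$$Z=\kappa I+(c+\kappa)(I+cG)^{-1}(I-\kappa G),\qquad Z(0)=M^{-1},\quad Z(\infty)=(k_{\rm P}+2\kappa)I.\tag{7}$$

Our hypothesis is the positive-real condition

$$\operatorname{He}\,MZ(j\omega)\succ0\quad\text{for all }\omega\in\mathbb R.\tag{PR}$$

**Lemma 3.** Each of the following implies (PR).

(a) $\operatorname{He}\,MG(j\omega)^{-1}\succeq\frac\kappa2M$ for all $\omega\in\mathbb R$, with $k_{\rm P},k_{\rm I}>0$ arbitrary.

(b) $k_{\rm P}+9\kappa\le4a$ and $k_{\rm I}\le a(k_{\rm P}+\kappa)$, where $a$ is the least eigenvalue of $A$.

*Proof.* Since $MZ(0)=I$, we may take $\omega\ne0$. Let $r\ne0$, $e$, $u$, $\eta$ and $y=Gu=r-e$ be the complex amplitudes of $\tilde r,e,\tilde u,\tilde\eta,\tilde x_1$ at frequency $\omega$. Then $\eta=\kappa r+(c+\kappa)e$ and $(c+\kappa)e=u-\kappa y$. Using $r=e+y$, we obtain

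$$\operatorname{Re}r^{\mathsf H}M\eta=\kappa\|r\|_M^2+(k_{\rm P}+\kappa)\|e\|_M^2+\operatorname{Re}y^{\mathsf H}Mu-\kappa\|y\|_M^2.\tag{8}$$

Under (a), the last two terms sum to at least $-\frac\kappa2\|r-e\|_M^2$. Hence (8) is at least $\frac\kappa2\|r+e\|_M^2+k_{\rm P}\|e\|_M^2$, which is positive. Case (b) is treated in Appendix I. ∎

## V. Interconnection of Optimization and Physical Dynamics

In [1] the subsystems are coupled by

$$r=y_{\rm o},\qquad M\hat d_{\rm q}=-y_{\rm p},\qquad y_{\rm p}:=M\{(k_{\rm P}+\kappa)e+\xi\}-(I-\kappa M)r.\tag{9}$$

By (2) and (6), $y_{\rm p}=M\eta+B^\top A^{-1}d_{\rm a}-r$. The second equation in (9) therefore reads $y_{\rm o}-r=M(\hat z-\eta)$, and the interconnection is equivalent to

$$y_{\rm o}=r,\qquad\hat z=\eta.\tag{10}$$

Since $r$ enters $\eta$ with coefficient $k_{\rm P}+2\kappa>0$, (10) determines $r$ as an affine function of the state. The closed loop is thus a projected system with a locally Lipschitz vector field.

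**Theorem 1.** Suppose that the disturbances are constant, $\hat\lambda(0)\ge0$, and Assumption 1 and (PR) hold. Then every solution of (1), (5), (6), (9) is bounded and satisfies $x\to x^*$. In particular, $x_1\to x_1^*$.

*Proof.* By (PR), continuity and the value of $Z(\infty)$, there is $\varepsilon>0$ with $\operatorname{He}MZ(j\omega)\succeq\varepsilon I$ for all $\omega$.

Fix $T$ in the interval of existence. Let $r_T$ equal $\tilde r$ on $[0,T]$ and vanish elsewhere. On $[0,T]$, the signal $\tilde\eta$ is the response of $Z$ to $r_T$ plus the free response $\eta_0$ of (1), (6). By Lemma 2, $\beta:=\|M\eta_0\|_{\mathcal L_2}$ is finite. Lemma 1 with (10), followed by Parseval's identity and the Cauchy–Schwarz inequality, gives

$$V(0)-V(T)\ \ge\ \int_0^T\tilde r^\top M\tilde\eta\,dt\ \ge\ \varepsilon\|r_T\|_{\mathcal L_2}^2-\beta\|r_T\|_{\mathcal L_2}.\tag{11}$$

As $V\ge0$, both $\|r_T\|_{\mathcal L_2}$ and $V(T)$ are bounded independently of $T$. Thus $(\tilde x,\tilde\xi)$ is the state of a Hurwitz linear system with an $\mathcal L_2$ input. The whole state is therefore bounded, the solution extends to all $t\ge0$, and $(\tilde x,\tilde\xi)\to0$. ∎

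Step (11) is the standard argument of the passivity theorem [10]. It applies directly because of (10). The next result shows that (PR) is the right hypothesis.

**Theorem 2.** Suppose that (PR) fails. After an arbitrarily small change of $k_{\rm P}$ and $k_{\rm I}$, there exist $\alpha>0$ and a problem (3) satisfying Assumption 1 for which the closed loop has a solution with $x_1$ periodic and nonconstant.

*Proof.* See Appendix II. ∎

Call $(A,\kappa)$ *convergent* if $x_1\to x_1^*$ for all $k_{\rm P},k_{\rm I},\alpha>0$, all problems (3) satisfying Assumption 1, and all initial states with $\hat\lambda(0)\ge0$. The two theorems give the following.

**Corollary 1.** The pair $(A,\kappa)$ is convergent if and only if (PR) holds for all $k_{\rm P},k_{\rm I}>0$.

We now compare these results with [1]. Its Theorem 1 asserts that $(A,\kappa)$ is convergent whenever

$$MA_1+A_1M-2\kappa M\succ0.\tag{12}$$

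This is its rule for choosing $\kappa$, and it implies its Assumption 2, namely $MA_1+A_1M\succ0$. By (2), condition (12) tests $\operatorname{He}MG(j\omega)^{-1}$ only at $\omega=\infty$.

The proof in [1] uses more than (12). It needs a symmetric $\Psi$ with

$$\operatorname{He}\{\operatorname{diag}(M,\Psi)\,(A-\kappa BB^\top)\}\succeq0.\tag{13}$$

Appendix II of [1] rewrites the strict form of (13) as a Riccati inequality and infers solvability from stabilizability and detectability. These properties do not suffice, because the quadratic term has the positive sign.

Whenever (13) is solvable, Lemma 3(a) applies. Indeed, the amplitudes satisfy $j\omega x+(A-\kappa BB^\top)x=B(u-\kappa y)$. Multiplying by $x^{\mathsf H}\operatorname{diag}(M,\Psi)$ and taking real parts gives $\operatorname{Re}y^{\mathsf H}Mu\ge\kappa\|y\|_M^2$. Theorem 1 therefore covers every case in which the original argument works. The weight $M$ and the shift by $\kappa$ in (8) are taken from that argument.

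Three further cases need no frequency test.

- With full actuation ($n_2=0$), $\operatorname{He}MG(j\omega)^{-1}=I$. Lemma 3(a) then holds for $\kappa M\preceq2I$, whereas (12) requires $\kappa M\prec I$.
- With one actuated zone ($n_1=1$), (2) gives $\operatorname{Re}G(j\omega)^{-1}\ge M^{-1}$. Lemma 3(a) then holds for $\kappa M\le2$.
- For any $A\succ0$, the gains of Lemma 3(b) give convergence for every $\alpha>0$, without Assumption 2 of [1].

## VI. Counterexamples

Both matrices below are positive definite with nonpositive off-diagonal entries, so they are thermal RC models of the kind used in [1]. To see this, note that $A^{-1}\mathbf 1$ has positive entries, and define the capacitances by $C^{1/2}=\operatorname{diag}(A^{-1}\mathbf 1)$. Then $C^{1/2}AC^{1/2}$ is a graph Laplacian plus a positive diagonal matrix.

**Example 1 (divergence under the hypotheses of [1]).** Let $n_1=n_2=1$ and

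$$A=\begin{bmatrix}26&-10\\-10&4\end{bmatrix},\qquad\kappa=16,\qquad k_{\rm P}=k_{\rm I}=1,\qquad\alpha=2.$$

Take $f\equiv0$ and $g\equiv-1$, and let $h$, $d_{\rm q}$ and $d_{\rm a}$ be zero. Then $M=1$, the left side of (12) equals $20$, and $x_1^*=0$. Substitution shows that

$$(x_1,x_2,\xi,r,u,\hat z,\hat d_{\rm q})=(2,\,4,\,-1,\,1,\,14,\,-2,\,3)\exp(t),\qquad\hat\lambda=0$$

solves (1), (5), (6) and (9). Hence $x_1$ diverges.

**Example 2 (reducing $\kappa$ is not enough).** Let $n_1=n_2=2$ and

$$A_1=\begin{bmatrix}102&-1\\-1&102\end{bmatrix},\qquad A_2=-\operatorname{diag}(10,100),\qquad A_3=\operatorname{diag}(1,100).$$

Then $M=\frac13\begin{bmatrix}2&1\\1&2\end{bmatrix}$ and $A_1=M^{-1}+100I$. Thus $MA_1+A_1M=2I+200M$, and (12) holds for all $\kappa<101$.

By (2), the entrywise real part of $G(j)^{-1}$ is $M^{-1}+\operatorname{diag}(50,\,100/10001)$. For $v=(1,-4)^\top$,

$$\operatorname{Re}v^\top MG(j)^{-1}v=17-\frac{100}3+\frac{2800}{30003}<0.$$

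For each fixed $\kappa$ and $k_{\rm I}$, (7) gives $Z(j)\to G(j)^{-1}$ as $k_{\rm P}\to\infty$, so (PR) fails for large $k_{\rm P}$. By Corollary 1, $(A,\kappa)$ is not convergent for any $\kappa>0$.

## VII. Conclusion

The interconnection of [1] reduces to $y_{\rm o}=r$ and $\hat z=u+\kappa e$. For constant disturbances and under Assumption 1 and (PR), convergence then follows from the saddle-point inequality and Parseval's identity. The original condition (12) does not ensure convergence. The pairs $(A,\kappa)$ for which the conclusion of [1] holds are exactly those that satisfy (PR) for all PI gains.

## Appendix I. Proof of Lemma 3(b)

Keep the notation of (8), and set $k:=k_{\rm P}+\kappa$ and $\theta:=|\omega|/|j\omega+a|\le1$. We have

$$Mu-y=B^\top A^{-1/2}\,[\,j\omega(j\omega I+A)^{-1}]\,A^{-1/2}Bu,$$

and the matrix in brackets has norm $\theta$. Since $M\preceq I/a$,

$$\operatorname{Re}y^{\mathsf H}Mu\ge a\|y\|_M^2-\theta\|y\|_M\|u\|_M.$$

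Now $u=\kappa y+(c+\kappa)e$. Also $\theta|c+\kappa|=|j\omega k+k_{\rm I}|/|j\omega+a|\le k$, because $k_{\rm I}\le ak$. Therefore

$$\operatorname{Re}y^{\mathsf H}Mu\ge(a-\kappa)\|y\|_M^2-k\|y\|_M\|e\|_M\ge(a-\kappa-k/4)\|y\|_M^2-k\|e\|_M^2.$$

By hypothesis $a-2\kappa-k/4\ge0$, so (8) is at least $\kappa\|r\|_M^2>0$. ∎

## Appendix II. Proof of Theorem 2

Destabilizing a nonpassive system by a passive one is a known idea [11], [12]. Here the passive system must be realized by (5). We use the following fact, whose proof relies on the standard formula for symmetric solutions of $\Sigma X=Y$ (see [13]).

**Lemma 4.** Let $\eta,b\in\mathbb C^{n_1}$ satisfy $\gamma:=\operatorname{Re}\eta^{\mathsf H}b>0$. Then $(Q+j\Sigma)\eta=b$ for some real symmetric matrices $Q\succeq0$ and $\Sigma$.

*Proof.* Let $X$ be real with full column rank, let $X^\top Y$ be symmetric, and put $X^+:=(X^\top X)^{-1}X^\top$. Then

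$$\Sigma:=YX^++(YX^+)^\top-(X^+)^\top X^\top YX^+$$

is symmetric and satisfies $\Sigma X=Y$.

Suppose first that $\operatorname{Re}\eta$ and $\operatorname{Im}\eta$ are linearly independent. Take $Q=\gamma I/\|\eta\|^2$ and $w=-j(b-Q\eta)$. Since $\eta^{\mathsf H}w$ is real, the formula applies to $X=[\operatorname{Re}\eta\ \ \operatorname{Im}\eta]$ and $Y=[\operatorname{Re}w\ \ \operatorname{Im}w]$. It gives $\Sigma\eta=w$, as required.

Otherwise, multiply $\eta$ and $b$ by a common unimodular scalar so that $\eta$ is real. Take $Q=(\operatorname{Re}b)(\operatorname{Re}b)^\top/\gamma$, $X=\eta$ and $Y=\operatorname{Im}b$. ∎

*Proof of Theorem 2.* Since (PR) fails and $MZ(0)=I$, conjugate symmetry provides $\omega>0$ and $r\ne0$ with $\operatorname{Re}r^{\mathsf H}MZ(j\omega)r\le0$.

We first make this inequality strict. By (7), $r^{\mathsf H}MZ(j\omega)r$ is a rational function of $c=k_{\rm P}-jk_{\rm I}/\omega$. The matrix $I-\kappa G(j\omega)$ is invertible, because $\operatorname{Im}v^{\mathsf H}G(j\omega)v<0$ for $v\ne0$. The function therefore takes the value $\kappa\|r\|_M^2>0$ at $c=-\kappa$, so it is not constant. By the open mapping theorem, an arbitrarily small change of $k_{\rm P}$ and $k_{\rm I}$ makes its real part negative.

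Apply Lemma 4 to $\eta=Z(j\omega)r$ and $b=-Mr$. Choose $\alpha>0$ so small that $\omega^2I/\alpha-\omega\Sigma\succ0$, and let $E\succ0$ be the square root of this matrix. Let $h$, $d_{\rm q}$ and $d_{\rm a}$ be zero, and put

$$f(z)=\tfrac12z^\top Qz-\mathbf 1^\top Ez,\qquad g(z)=Ez.$$

Assumption 1 holds, with $z^*=0$, $x^*=0$ and $\lambda^*=\mathbf 1$. While $\hat\lambda>0$, (5) reads

$$\dot{\hat z}=-\alpha(My_{\rm o}+Q\hat z+E\tilde\lambda),\qquad\dot{\tilde\lambda}=E\hat z.$$

By construction,

$$\Big(\frac{j\omega}\alpha I+Q+\frac{E^2}{j\omega}\Big)\eta=(Q+j\Sigma)\eta=-Mr.$$

Hence the sinusoids of frequency $\omega$ with amplitudes $r$, $\eta$ and $E\eta/(j\omega)$ for $y_{\rm o}$, $\hat z$ and $\tilde\lambda$ solve these equations. Together with the sinusoidal response of (1), (6) to the reference, they satisfy (10). Scaling $r$ down keeps $\hat\lambda>0$ at all times, so we have a periodic closed-loop solution.

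Finally, the amplitude $y=G(j\omega)u$ of $x_1$ is nonzero. Otherwise $u=0$ and $e=r$, which would give $(c+\kappa)r=0$. ∎
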